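\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\om}{{\otimes m}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\mathcal{A}}
\newcommand{\tb}{\mathcal{B}}
\newcommand{\td}{\mathcal{D}}
\newcommand{\te}{\mathcal{E}}
\newcommand{\tN}{\mathcal{N}}
\newcommand{\tR}{\mathcal{R}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tu}{\mathcal{U}}
\newcommand{\tw}{\mathcal{W}}
\newcommand{\tx}{\mathcal{X}}
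\newcommand{\ty}{\mathcal{Y}}
\newcommand{\tz}{\mathcal{Z}}
\newcommand{\bz}{\bar{\mathcal{Z}}}
\newcommand{\tya}{\mathcal{Y}^\ast}
\newcommand{\pq}{\mathcal{Q}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\allowdisplaybreaks

\title{The Sharp Threshold for Exact Partitioning of High-order\\ Planted Models with a Tensor Nuclear Norm Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the convex problem of Ke and Honorio, which constrains the tensor nuclear norm, exactly recovers $r$ clusters of size $k$ planted in a random hypergraph of order $m$ on $n$ vertices. Let $p$ and $q$ be the hyperedge probabilities inside and outside the clusters. For every fixed $m\ge3$, all $r$, all $k<n$ and $q(1-q)\ge n^{-1+\Omega(1)}$, we give an explicit $\tau$ such that, with high probability, the problem succeeds if $p-q\ge(1+\epsilon)\tau$ and fails if $p-q\le(1-\epsilon)\tau$. The threshold is the sum of a term coming from extreme vertex degrees and a term given by the ground state energy of the spherical $m$-spin glass. It lowers the signal-to-noise ratio required in Ke and Honorio's theorem by a factor of order at least $\min\{k,n/\log n\}$, and its leading constant cannot be improved. For sparser hypergraphs we locate the threshold up to a factor $n^{o(1)}$.
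\end{abstract}

\section{Introduction}
A \emph{planted model} hides a few groups of vertices in a random network by making connections within a group more likely than other connections. When interactions involve $m\ge3$ entities at a time, the network is a hypergraph and the data form a tensor of order $m$. Planted hypercliques, planted dense subhypergraphs and hypergraph stochastic block models (SBMs) are all of this kind. \emph{Exact partitioning} is the task of finding every group without a single error.

\citet{ke2020} treated these models together through one convex problem, in which the unknown partition is relaxed to a tensor of bounded nuclear norm. For $r$ clusters of size $k$ among $n$ vertices, with hyperedge probabilities $p>q$, their main theorem asserts that the relaxation is exact when
\begin{equation}
\frac{(p-q)^2}{p(1-q)}=\Omega\left(\frac{nm^5\log m}{k^{m-1}}\right).
\label{eq:old}
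\end{equation}
They give no converse, so the actual power of the relaxation was left open.

In this paper we find its threshold, including the leading constant. The gap $p-q$ has to pay for two things. It must separate the least connected member of a cluster from the best connected non-member. What remains must exceed $k^{-m/2}$ times the spectral norm of the noise. We prove that these two costs add up exactly, and that nothing else matters.

Each direction rests on a sharp estimate for random tensors. For achievability we show that, once the first-order part of the noise at each cluster is removed, all clusters can be planted at the height of the noise's own spectral norm without increasing that norm to leading order. The general subgradient inequality used in earlier work loses a factor $\binom m2$ at this point. For the converse we show that the nuclear norm of the noise is asymptotically as small as duality allows, namely its squared Frobenius norm divided by its spectral norm.

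\textbf{Related Works.} The closest work is \citet{ke2020}, whose model and convex problem we keep unchanged. The matrix versions of this problem go back to \citet{ames2011} and \citet{chen2016}, and \citet{hajek2016} gave necessary and sufficient conditions for a related semidefinite program. For hypergraphs, \citet{ke2022} studied a conic relaxation. \citet{lee2020} proved that a semidefinite program on a pairwise similarity matrix succeeds when $(p-q)^2=\Omega(p\,n^{m-2}(n+k\log n)/k^{2m-2})$. Information-theoretic limits appear in \citet{liang2021} and \citet{zhang2021}, and evidence of computational barriers in \citet{luo2022} and \citet{fu2026}. These results do not locate the threshold of the nuclear norm problem.

On the technical side, subgradients of the tensor nuclear norm are studied by \citet{yuan2017} and \citet{guan2025}, and spectral norms of sparse random tensors by \citet{lucca2026} and \citet{zhou2026}. \citet{sawhney2024} proved that spherical ground state energies are universal under moment conditions. We need a version that allows sparse entries and planted directions, and we prove it here. As in that paper and in \citet{friedman1989}, we sort coordinates by magnitude. We borrow the layer-by-layer view of a spherical Hamiltonian from \citet{subag2024}, and the idea of resampling part of the disorder from work on chaos \citep{chatterjee2014}.

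\textbf{Summary of our contributions.}
\begin{itemize}
\item We prove a sufficient condition and a converse with the same leading constant. They hold for every fixed $m\ge3$, any number and size of clusters, any number of unclustered vertices, and $q(1-q)\ge n^{-1+\Omega(1)}$.
\item We show that at lower densities the threshold is $k^{-m/2}n^{o(1)}$. As a consequence, \eqref{eq:old} is not sufficient for $m\ge5$ unless a density assumption is added.
\end{itemize}

\section{Preliminaries}
\subsection{Notations}
The order $m\ge3$ and a number $\delta\in(0,1/2]$ are fixed, and $n\to\infty$. The other model parameters may depend on $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

For a vector $x$, $\|x\|$ is its Euclidean norm and $x|_V$ is obtained by zeroing the coordinates outside $V$. We restrict tensors to sets of entries in the same way. Tensors carry the entrywise inner product, the Frobenius norm $\tn{\cdot}_F$ and the entrywise norm $\tn{\cdot}_1$. The \emph{spectral norm} is
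\[
\tn{\tx}:=\max\{\ip{\tx}{x^{(1)}\otimes\dots\otimes x^{(m)}}:\|x^{(1)}\|=\dots=\|x^{(m)}\|=1\},
\]
and the \emph{nuclear norm} $\tn{\cdot}_*$ is its dual. For symmetric $\tx$ one has $\tn{\tx}=\max_{\|x\|=1}|\ip{\tx}{x^\om}|$, and $\tn{\tx}_*$ is the least value of $\sum_i|\lambda_i|$ over decompositions $\tx=\sum_i\lambda_i(x^{(i)})^\om$ with unit vectors $x^{(i)}$ \citep{friedland2018}.

An entry is \emph{diagonal} if two of its indices coincide. Splitting a tensor into fibers and using the Cauchy--Schwarz inequality gives
\begin{equation}
\tn{\tx}_*\le n^{(m-1)/2}\tn{\tx}_F,\qquad
\tn{\tx}_*\le Cn^{(m-2)/2}\tn{\tx}_F\ \text{ if $\tx$ is supported on diagonal entries.}
\label{eq:fiber}
\end{equation}
The second bound holds because, for $m\ge3$, the diagonal entries are covered by $Cn^{m-2}$ fibers.

The free entries of a symmetric tensor are indexed by the multisets $e$ of $m$ vertices. We write $\omega_e\le m!$ for the number of orderings of $e$, and $x^e:=\prod_{i\in e}x_i$. Independence of entries always refers to the free entries. If $\td$ has order $m-1$, then $\tx[\td]$ is the vector with coordinates $\sum_{f\in[n]^{m-1}}\tx_{i,f}\td_f$. For a vector $u$ we abbreviate $\tx[u]:=\tx[u^{\otimes(m-1)}]$.

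Finally, we define
\[
E_m:=\frac{m+z}{\sqrt{m(1+z)}},\qquad\text{where $z>0$ solves}\quad \frac{1+z}{z^2}\log(1+z)-\frac1z=\frac1m .
\]
This is the ground state energy of the spherical $m$-spin glass. For example, $E_3\approx1.657$.

\subsection{High-order Planted Models}
\begin{definition}[High-order Planted Models, \citealp{ke2020}]
In the model $\mathcal M(n,m,r,k,p,q)$ with $0\le q<p\le1$, disjoint clusters $N_1,\dots,N_r\subseteq[n]$ of size $k$ are drawn uniformly. An entry is \emph{inner} if all its indices lie in one cluster, and \emph{outer} otherwise. The adjacency tensor $\ta$ is symmetric with independent Bernoulli entries, of mean $p$ if inner and $q$ if outer.
\end{definition}

We condition on the clusters and assume $k<n$, since otherwise there is nothing to recover. Put
\[
u_a:=k^{-1/2}\one_{N_a},\qquad \tw:=\sum_{a=1}^ru_a^\om,\qquad \tya:=k^{m/2}\tw .
\]
The \emph{agreement tensor} $\tya$ is the indicator of the inner entries. Clearly $\tn{\tw}=1$, and hence $\tn{\tya}_*=rk^{m/2}$. For symmetric $\tx$, let $\pq\tx$ be the symmetric tensor determined by
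\begin{equation}
\ip{\pq\tx}{x^\om}=\sum_{a=1}^r\Big(m\,c_a^{m-1}\ip{\tx[u_a]}{x}-(m-1)c_a^m\ip{\tx}{u_a^\om}\Big),\qquad c_a:=\ip{u_a}{x}.
\label{eq:Q}
\end{equation}
Since $\sum_a|c_a|^{m-1}\le1$ for unit $x$, we have $\tn{\pq\tx}\le2m\tn{\tx}$.

\textbf{Classical models.} The definition contains the following cases.
\begin{itemize}
\item \textbf{Disjoint Hypercliques}: $p=1$.
\item \textbf{Densest Subhypergraph}: $r=1$.
\item \textbf{Hypergraph Stochastic Block Model}: $n=rk$ with $r\ge2$.
\end{itemize}

\textbf{Remark on diagonal entries.} We follow the convention of \citet{ke2020}, under which diagonal entries are random and obey the same rule as all other entries.

\section{Sharp Exact Partitioning}
This section analyzes the following problem, whose variable is a symmetric tensor.

\begin{algorithm}[H]
\caption{Nuclear Norm Constrained Partitioning \citep{ke2020}}
\textbf{Input:} $\ta$, $r$, $k$\qquad\textbf{Output:} a maximizer $\ty$ of
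\begin{equation}
\operatorname*{maximize}_{\ty}\ \ip{\ta}{\ty}\quad\text{subject to}\quad
\tn{\ty}_*\le rk^{m/2},\quad\ip{\one^\om}{\ty}=rk^m,\quad0\le\ty\le1 .
\label{opt}
\end{equation}
\end{algorithm}

\textbf{Remark on exact partitioning.} We say that problem \eqref{opt} \emph{succeeds} if $\tya$ is its unique maximizer, and \emph{fails} otherwise. We make no claim about running time. The problem is convex, but the tensor nuclear norm is NP-hard to compute \citep{friedland2018}.

Our main theorem locates the transition between success and failure.

\begin{theorem}\label{thm:main}
Fix $m\ge3$, $\delta\in(0,1/2]$ and $\epsilon\in(0,1)$. Let $\ta$ be sampled from $\mathcal M(n,m,r,k,p,q)$ with $k<n$. Put $\sigma^2:=\max\{q(1-q),n^{\delta-1}\}$ and
\begin{equation}
\tau:=\sigma\sqrt{\frac{(m-1)!}{k^m}}\;\Big(E_m\sqrt{mn}+\sqrt{2k\log n}+\sqrt{2k\log(n-k)}\Big).
\label{eq:tau}
\end{equation}
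\begin{enumerate}[label=(\alph*)]
\item If $p-q\ge(1+\epsilon)\tau$, then problem \eqref{opt} succeeds w.h.p.
\item If $q(1-q)\ge n^{\delta-1}$ and $p-q\le(1-\epsilon)\tau$, then problem \eqref{opt} fails w.h.p.
\item If $k\le n/2$, $p\to0$, $qn^m\to\infty$ and $p-q\le(1-\epsilon)k^{-m/2}$, then problem \eqref{opt} fails w.h.p.
\end{enumerate}
\end{theorem}

\textbf{Remark on rates.} Suppose that $q(1-q)\ge n^{\delta-1}$ and $k\le n/2$. Parts (a) and (b) place the transition at
\[
\frac{(p-q)^2}{q(1-q)}=(1+o(1))\,\frac{(m-1)!}{k^m}\Big(E_m\sqrt{mn}+\sqrt{8k\log n}\Big)^2,
\]
whatever the value of $r$. The right-hand side is smaller than that of \eqref{eq:old} by a factor of order $\min\{k,n/\log n\}$. The two scales $n/k^m$ and $\log n/k^{m-1}$ already occur in an intermediate step of \citet{ke2020}. What is new is the exact constant, the converse, the variance $q(1-q)$, and a proof that is valid at vanishing densities.

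For disjoint hypercliques with constant $q$, the critical size is
\[
k=(1+o(1))\big(m!\,E_m^2\,nq/(1-q)\big)^{1/m},
\]
which is about $2.54\,n^{1/3}$ when $m=3$ and $q=1/2$. Our requirement on $(p-q)^2$ is below that of \citet{lee2020} by a factor of order at least $(n/k)^{m-2}$, although their algorithm has the advantage of running in polynomial time. We stress that $\tau$ is the threshold of problem \eqref{opt}. It is not the information-theoretic limit, since exhaustive search finds much smaller hypercliques.

\textbf{Remark on sparse hypergraphs.} If $q\le1/n$, then (a) gives success once $p-q\ge n^{\delta}k^{-m/2}$, for any fixed $\delta$. By (c), the scale $k^{-m/2}$ cannot be lowered. Now take $m\ge5$, $r=2$, $n=2k$ and $p=2q=n^{-m/2}$. Then \eqref{eq:old} holds with a diverging margin, and yet the problem fails by (c). The discrepancy comes from Lemma 1 of \citet{ke2020}, where the variance of a Bernoulli variable is used as its sub-Gaussian parameter.

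\subsection{Technical Lemmas}
We begin with the classical inequalities that we quote.

\begin{lemma}\label{lem:tools}
Let $(X_e)$ be finitely many independent centered random variables.
\begin{enumerate}[label=(\roman*)]
\item \textup{\citep{klein2005}} Let $F=\sup_\alpha\sum_e\alpha_eX_e$, where every $\alpha$ in the family satisfies $|\alpha_eX_e|\le b$ and $\sum_e\alpha_e^2\E X_e^2\le v$. Then
$\PP\{F>\E F+\sqrt{2(v+2b\E F)t}+3bt\}\le e^{-t}$.
\item \textup{\citep{talagrand1996}} If $|X_e|\le1$ and $F$ is convex and $1$-Lipschitz, then $\PP\{|F(X)-\E F(X)|>Ct\}\le Ce^{-t^2}$.
\item \textup{(Lindeberg's method; \citealp{chatterjee2005})} Let $F(X)=\max_\alpha(\sum_e\alpha_eX_e+c_\alpha)$ be a maximum of $M$ affine functions, and let $G_e$ be independent centered Gaussians with the variances of the $X_e$. Then
\[
|\E F(X)-\E F(G)|\le C(\log M)^{2/3}\Big(\sum_e\E|X_e|^3\max_\alpha|\alpha_e|^3\Big)^{1/3}.
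\]
\item \textup{\citep{seginer2000}} A rectangular matrix with i.i.d.\ centered entries has expected operator norm at most $C$ times the expected largest Euclidean norm of a row or column.
\item \textup{(Kolmogorov; \citealp[Lemma 8.1]{ledoux1991})} For each $\eta>0$ there is $c>0$ such that if $|X_e|\le b$, $s^2=\sum_e\E X_e^2$ and $1/c\le t\le cs/b$, then $\PP\{\sum_eX_e>ts\}\ge e^{-(1+\eta)t^2/2}$.
\end{enumerate}
\end{lemma}

We also quote the zero-temperature Crisanti--Sommers formula (\citealp[Theorem 1]{chensen2017}; see also \citealp{jagannath2017}). Call a function on $[0,1]$ \emph{admissible} if it is continuous, positive, concave and nonincreasing. Let $\psi(t)=\sum_{j=2}^m\gamma_j^2t^j$, let $H$ be a centered Gaussian process on $\R^n$ with covariance $\psi(\ip{x}{x'})/n$, and let $h\in\R^n$ have fixed norm. Then
\begin{equation}
\E\max_{\|x\|=1}\big(H(x)+\ip hx\big)\longrightarrow
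\inf_{\varphi\text{ admissible}}\ \frac12\Big(\|h\|^2\varphi(0)+\int_0^1\big(\psi''\varphi+1/\varphi\big)\Big).
\label{eq:CS}
\end{equation}
In the notation of Chen and Sen, $\varphi(t)=L-\int_0^t\alpha$. The left-hand side is Lipschitz in $(\gamma_j)$ and $\|h\|$, uniformly in $n$, so the convergence is uniform over bounded sets of these parameters.

Put $\xi(t):=t^m$. For $\psi=\xi$ and $h=0$, the infimum is attained and equals $E_m$ \citep[Proposition 3]{chensen2017}. We denote the minimizer by $\phi$ and set
\[
J(s,s'):=\frac12\int_s^{s'}\big(\xi''\phi+1/\phi\big),\qquad\text{so that }J(0,1)=E_m .
\]

\begin{lemma}\label{lem:gauss}
Let $n'<n$ and $s\in[0,1]$. Let $H_s$ be a centered Gaussian process on $\R^{n'}$ with covariance $n^{-1}\sum_{j=2}^m\binom mjs^{m-j}\ip{y}{y'}^j$. Uniformly in $n'$, $s$ and bounded $h$,
\[
\E\max_{\|y\|^2\le1-s}\big(H_s(y)+\ip hy\big)\le\tfrac12\phi(s)\|h\|^2+J(s,1)+o(1).
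\]
\end{lemma}
\begin{proof}
Assume $s<1$. Realize $H_s$ as the restriction of a polynomial on $\R^n$ with independent Gaussian coefficients and the same covariance formula. Use one extra coordinate to move the maximizer to the sphere of radius $\sqrt{1-s}$. The new terms have conditional mean zero, so it suffices to bound the expected maximum over that sphere. Rescale it to the unit sphere. Then \eqref{eq:CS} applies with field $\sqrt{1-s}\,h$ and $\psi''(t)=(1-s)^2\xi''(s+(1-s)t)$. The choice $\varphi(t)=\phi(s+(1-s)t)/(1-s)$ gives the claim.
\end{proof}

The next lemma is the main ingredient for achievability. From now on we write
\[
\Lambda:=E_m\,\sigma\sqrt{m!\,n}.
\]

\begin{lemma}\label{lem:spec}
Let $\sigma$ be any positive number with $\sigma^2\ge n^{\delta-1}$. Let $\tz$ be a symmetric tensor with independent centered entries in $[-1,1]$, each of variance at most $\sigma^2$.
\begin{enumerate}[label=(\alph*)]
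\item $\E\tn{\tz}\le(1+o(1))\Lambda$.
\item If the entries are identically distributed, $k\to\infty$ and $k=o(n)$, then w.h.p.
\[
\tn{\Lambda\tw+\tz-\pq\tz}\le(1+o(1))\Lambda .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bz:=\tz/(\sigma\sqrt{m!\,n})$. Its entries are bounded by $n^{-\delta/2}$ and have variance at most $1/(m!\,n)$. We run the argument below first for (a) and then for (b). In the second run we may therefore use that $\tn{\bz}\le C$ w.h.p., by (a) and Lemma \ref{lem:tools}(ii). Fix $\eta\in(0,1)$. In Steps 1--6, constants may depend on $\eta$.

\emph{Step 1: layers.} Put $L:=n^{\delta/(4m)}$. Choose integers $1=n_0\le n_1\le\dots\le n_K=n$ with
\[
K=O(1),\qquad n_l\le Ln_{l-1},\qquad n_{K-1}=o(n).
\]
For (b) we also require $n_{l_*-1}=o(k)$ and $k=o(n_{l_*})$ for some $1\le l_*<K$. This is possible because $k\to\infty$ and $k=o(n)$.

Let $x'$ be a unit vector. Put $I:=\emptyset$ in (a), and $I:=\{a:|\ip{u_a}{x'}|>\eta\}$ in (b), so that $|I|\le\eta^{-2}$. Let $V_0:=\emptyset$ and $V_K:=[n]$. For $1\le l<K$, let $V_l$ consist of the $n_l$ coordinates where $|x'_i|$ is largest, together with $\bigcup_{a\in I}N_a$ if $l\ge l_*$. Ties are broken in a fixed order, so these sets are nested. Round the coordinates of $x'$ in $V_{K-1}$ toward zero to multiples of $n^{-1/2}$, and call the result $x$. Then
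\[
\|x\|\le1,\qquad\|x-x'\|=o(1),\qquad|V_l|\le2n_l,\qquad|x_i|\le n_l^{-1/2}\ \text{ for }i\notin V_l .
\]
The vertices of $V_l\setminus V_{l-1}$ have \emph{level} $l$. Put $x^{(l)}:=x|_{V_l\setminus V_{l-1}}$ and $s_l:=\|x|_{V_l}\|^2$.

For $a\in I$, let $u'_a$ be the unit vector proportional to the indicator of $N_a\setminus V_{l_*-1}$. It is supported on level $l_*$, and $\|u'_a-u_a\|=o(1)$. Put
\[
c'_a:=\ip{u'_a}{x},\qquad\Theta:=\sum_{a\in I}(c'_a)^{m-1}(u'_a)^{\otimes(m-1)} .
\]
The entries of $\Theta$ are bounded by $2/k\le1/n_{l_*-1}$. We will show that w.h.p., simultaneously for all $x'$,
\begin{equation}
\ip{\bz}{x^\om-m\,x\otimes\Theta}+E_m\sum_{a\in I}|c'_a|^m\le E_m+o(1).
\label{eq:claim}
\end{equation}

For $1\le l<K$, the \emph{state at level $l$} consists of $V_1,\dots,V_l$ and $x|_{V_l}$, together with $I$ if $l\ge l_*$. By counting subsets, and lattice points in a ball, there are at most $e^{t_l}$ such states, where $t_l:=Cn_l\log(en/n_l)$. Note that $\log n\le t_l=o(n)$.

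\emph{Step 2: decomposition.} For $1\le l<K$, let $\td_l$ be the restriction of $x^{\otimes(m-1)}-\Theta$ to $V_l^{m-1}\setminus V_{l-1}^{m-1}$, and put
\[
g^{(l)}:=m\,\bz[\td_l]\big|_{[n]\setminus V_l},\qquad h^{(l)}:=g^{(1)}+\dots+g^{(l)},\qquad h^{(0)}:=0 .
\]
We sort the index tuples according to whether their highest level occurs in one position or in several. This gives
\begin{equation}
\ip{\bz}{x^\om-m\,x\otimes\Theta}=\sum_{l=1}^K\ip{h^{(l-1)}}{x^{(l)}}+\sum_{l=1}^{K-1}R_l+R_K(x^{(K)}).
\label{eq:decomp}
\end{equation}
Here $R_l$ collects the tuples whose highest level is $l$ and occurs at least twice, and
\[
R_K(y):=\sum_{j=2}^m\binom mj\ip{\bz}{(x|_{V_{K-1}})^{\otimes(m-j)}\otimes y^{\otimes j}} .
\]

Fix a state at level $l$. The entries used by $g^{(l)}$ have at least two indices outside $V_{l-1}$, while those used by $h^{(l-1)}$ have at most one. Hence $g^{(l)}$ is independent of $h^{(l-1)}$. In the same way, $R_K(\cdot)$ is independent of $h^{(K-1)}$ for a fixed state at level $K-1$. Each coordinate of $g^{(l)}$ is centered, with variance at most $m^2(m-1)!\,\tn{\td_l}_F^2/(m!\,n)$. Since $\ip{x^{\otimes(m-1)}}{\Theta}=\tn{\Theta}_F^2$, we obtain
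\begin{equation}
\E\|g^{(l)}\|^2\le v_l:=m\tn{\td_l}_F^2=\xi'(s_l)-\xi'(s_{l-1})-m\tn{\Theta}_F^2\,\one[l=l_*].
\label{eq:vl}
\end{equation}

\emph{Step 3: concentration over all states.} Let $1\le l<K$. Consider $F=\sup_\alpha(\sum_e\alpha_e\bz_e+c_\alpha)$, where the family is deterministic and satisfies
\begin{equation}
\|\alpha\|\le C,\qquad\|\alpha\|_\infty\le C/n_{l-1},\qquad|c_\alpha|\le n^C,\qquad\E\sup_\alpha\sum_e\alpha_e\bz_e\le C .
\label{eq:cond}
\end{equation}
We claim that $F\le\E F+o(1)$ with probability at least $1-n^{-2}e^{-t_l}$. To see this, split the family into $n^{O(1)}$ classes, on each of which $c_\alpha$ varies by at most $1/n$. Apply Lemma \ref{lem:tools}(i) to each class, with $t$ a large constant multiple of $t_l$. The deviation is $o(1)$ because $vt=O(t_l/n)=o(1)$ and $bt=O(n^{-\delta/2}L\log n)=o(1)$. Thus w.h.p.\ the bound holds at once for $O(n)$ such variables per state at level $l$.

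Each $R_l$ with $l<K$ is a single linear form that is determined by the state at level $l$ and satisfies \eqref{eq:cond}. In (b), the same is true of $\pm\ip{g^{(l)}}{u_a}$ for $l<l_*$ and $a\in[r]$. For such $l$, the tensor $\td_l$ is a difference of two rank-one tensors, so $\|g^{(l)}\|\le2m\tn{\bz}\le C$. Write $\hat x:=\sum_{a\in I}c'_au'_a$, which is zero in (a). We conclude that w.h.p., uniformly in $x'$,
\begin{equation}
R_l\le o(1)\quad(l<K),\qquad\ip{h^{(l_*-1)}}{\hat x}=o(1).
\label{eq:small}
\end{equation}

\emph{Step 4: a potential.} For $0\le l<K$ define
\begin{align*}
B_l&:=\{y:\ y|_{V_l}=0,\ \|y\|^2\le1-s_l,\ \|y\|_\infty\le2n_l^{-1/2}\},\\
\Psi_l(h)&:=\max_{y\in B_l}\Big(\ip hy-\frac{\|y\|^2}{2\phi(s_l)}\Big).
\end{align*}
Let $y^*$ be the maximizer. First-order optimality over the convex set $B_l$ gives
\begin{equation}
\ip hy\le\Psi_l(h)+\frac{\ip{y^*}{y}}{\phi(s_l)}-\frac{\|y^*\|^2}{2\phi(s_l)}\qquad(y\in B_l).
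\label{eq:foc}
\end{equation}
Completing the square, we get $\Psi_l(h+g)\le\Psi_l(h)+\ip{g}{y^*}+\frac12\phi(s_l)\|g\|^2$ for every $g$.

Fix a state at level $l\ge1$ and condition on $h^{(l-1)}$. Then $\Psi_l(h^{(l-1)}+g^{(l)})$ satisfies \eqref{eq:cond}. Indeed, its coefficients are bounded by $C(n_{l-1}n_l)^{-1/2}$, and $\E\|g^{(l)}\|\le C$. By Step 3 and \eqref{eq:vl}, w.h.p.\ for all states,
\begin{equation}
\Psi_l(h^{(l)})\le\Psi_l(h^{(l-1)})+\tfrac12\phi(s_l)v_l+o(1).
\label{eq:rec1}
\end{equation}

Let $\tilde x^{(l)}:=x^{(l)}-\hat x\,\one[l=l_*]$. Subtracting $\hat x$ removes from $x^{(l_*)}$ its averages over disjoint sets. It is thus an orthogonal projection, and it at most doubles the largest coordinate. Consequently $\tilde x^{(l)}+B_l\subseteq B_{l-1}$. As $\phi(s_l)\le\phi(s_{l-1})$, every $h$ satisfies
\begin{equation}
\Psi_l(h)+\ip{h}{\tilde x^{(l)}}\le\Psi_{l-1}(h)+\frac{\|\tilde x^{(l)}\|^2}{2\phi(s_{l-1})}.
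\label{eq:rec2}
\end{equation}

\emph{Step 5: the last layer.} Fix a state at level $K-1$, condition on $h=h^{(K-1)}$, and write $s=s_{K-1}$. Let $h':=y^*/\phi(s)$, so that $\|h'\|\le1/\phi(1)$. Consider
\[
F:=\max_{y\in B_{K-1}}\big(R_K(y)+\ip{h'}{y}\big).
\]
Every $y\in B_{K-1}$ has $\|y\|_\infty\le2\sqrt{L/n}$. So the coefficients $\alpha_e(y)$ of $R_K(y)$ satisfy
\[
\sup_y|\alpha_e(y)|\le C/n_{K-1}\le CL/n,\qquad\sum_e\sup_y\alpha_e(y)^2\le CL^m .
\]
Also $\E|\bz_e|^3\le n^{-1-\delta/2}$. Pass to an $n^{-m}$-net of $B_{K-1}$ with $e^{O(n\log n)}$ points, and apply Lemma \ref{lem:tools}(iii). Replacing the entries by Gaussians changes $\E F$ by at most
\[
C(n\log n)^{2/3}\big(L^{m+1}n^{-2-\delta/2}\big)^{1/3}+o(1)=o(1).
\]
By Jensen's inequality, raising the variance of entry $e$ to $1/(\omega_en)$ can only increase the expectation. After this change, $R_K$ is the process of Lemma \ref{lem:gauss}. Therefore
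\[
\E F\le\tfrac12\phi(s)\|h'\|^2+J(s,1)+o(1).
\]
The same bound with $h'=0$ verifies the last condition in \eqref{eq:cond}. By Step 3 and \eqref{eq:foc}, w.h.p.\ for all $x'$,
\begin{equation}
\ip{h^{(K-1)}}{x^{(K)}}+R_K(x^{(K)})\le\Psi_{K-1}(h^{(K-1)})+J(s_{K-1},1)+o(1).
\label{eq:last}
\end{equation}

\emph{Step 6: summing the layers.} Insert \eqref{eq:small} and \eqref{eq:last} into \eqref{eq:decomp}. Then use \eqref{eq:rec1} and \eqref{eq:rec2} for $l=K-1,\dots,1$. Since $\Psi_0(0)=0$,
\[
\ip{\bz}{x^\om-m\,x\otimes\Theta}\le J(s_{K-1},1)+\sum_{l=1}^{K-1}J_l+o(1),\qquad
J_l:=\frac{\phi(s_l)v_l}{2}+\frac{\|\tilde x^{(l)}\|^2}{2\phi(s_{l-1})}.
\]
Because $\phi$ is nonincreasing, $J_l\le J(s_{l-1},s_l)$. This proves \eqref{eq:claim} when $\Theta=0$.

When $\Theta\ne0$, level $l_*$ leaves room for the planted term. Write $s=s_{l_*-1}$, $s'=s_{l_*}$, $\gamma=\|\hat x\|^2$, $\theta=\tn{\Theta}_F$ and $\beta=\theta^2/\gamma^{m-1}\le1$. Then $\|\tilde x^{(l_*)}\|^2=s'-s-\gamma$ and
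\[
v_{l_*}=\int_0^{s'-s}\big(\xi''(s+t)-\beta\xi''(t)\one[t\le\gamma]\big)\,dt .
\]
The integrand is nonnegative. Using the monotonicity of $\phi$ again,
\[
J(s,s')-J_{l_*}\ge\frac12\int_0^\gamma\Big(\beta\xi''(t)\phi(s+t)+\frac1{\phi(s+t)}\Big)dt
=\frac{\theta\sqrt\gamma}{2}\int_0^1\big(\xi''\varphi+1/\varphi\big),
\]
where $\varphi(t):=\theta\gamma^{-1/2}\phi(s+\gamma t)$. This function is admissible, so the last expression is at least $E_m\theta\sqrt\gamma$. By Cauchy--Schwarz, $\theta\sqrt\gamma\ge\sum_{a\in I}|c'_a|^m$. This proves \eqref{eq:claim} in general.

\emph{Step 7: conclusion.} For (a), apply \eqref{eq:claim} to $\pm\bz$. W.h.p.\ we get $\tn{\bz}\le E_m+o(1)+o(1)\tn{\bz}$, and Lemma \ref{lem:tools}(ii) turns this into the bound on the mean.

For (b), let $\Gamma$ be the $n\times r$ matrix with columns $\bz[u_a]$. Its entries $(i,a)$ with $i\in N_a$ form a matrix with orthogonal columns, of operator norm at most $\tn{\bz}$. Its other entries are i.i.d., because for $m\ge3$ they use disjoint sets of entries of $\bz$. Complete these to a full i.i.d.\ matrix, which can only increase the expected norm. By Lemma \ref{lem:tools}(ii), the largest row or column norm of that matrix has mean $O(1)$. Parts (iv) and (ii) of Lemma \ref{lem:tools} now give $\|\Gamma\|_{\mathrm{op}}\le C_0$ w.h.p., with $C_0$ independent of $\eta$. Lemma \ref{lem:tools}(ii) also gives $\max_a|\ip{\bz}{u_a^\om}|=o(1)$ w.h.p.

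Put $c_a=\ip{u_a}{x'}$, and use \eqref{eq:Q} to expand
\[
\ip{\bz-\pq\bz}{(x')^\om}+E_m\sum_{a=1}^r|c_a|^m .
\]
The terms containing $\ip{\bz}{u_a^\om}$ sum to $o(1)$. The other terms with $a\notin I$ contribute at most $(mC_0+E_m)\eta$, because $\sum_{a\notin I}c_a^{2m-2}\le\eta^2$ and $\sum_{a\notin I}|c_a|^m\le\eta$. What remains differs from the left-hand side of \eqref{eq:claim} by $o(1)$, since $\tn{\bz}\le C$ and $|I|\le\eta^{-2}$. The same holds for $-\bz$. Hence w.h.p.
\[
\tn{E_m\tw+\bz-\pq\bz}\le E_m+(mC_0+E_m)\eta+o(1).
\]
As $\eta$ was arbitrary, (b) follows.
\end{proof}

A dual certificate needs an exact bound on the spectral norm. The next lemma obtains one from an approximate bound.

\begin{lemma}\label{lem:exact}
For each $\epsilon\in(0,1)$ there is $\eta=\eta(m,\epsilon)>0$ with the following property. Let $0<\Lambda\le\mu$, and let $\tN$ be symmetric with $\tN[u_a]=0$ for all $a$. If $\tn{\Lambda\tw+\tN}\le\Lambda+\eta\mu$, then $\tn{(\Lambda+\epsilon\mu)\tw+\tN}\le\Lambda+\epsilon\mu$.
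\end{lemma}
\begin{proof}
Rescale so that $\mu=1$. Put $\theta_0:=\epsilon/(4m^3)$ and $\eta:=\epsilon\theta_0^2/6$. Given a unit vector $x$, choose $a$ maximizing $|\ip{u_a}{x}|$. After a change of sign, $x=u_a\cos\theta+w\sin\theta$ with $\theta\in[0,\pi/2]$ and a unit vector $w\perp u_a$. Then
\[
|\ip{\tw}{x^\om}|\le\cos^{m-2}\theta\le1-\theta^2/3 .
\]
Let $f(t):=\ip{\Lambda\tw+\tN}{(u_a\cos t+w\sin t)^\om}$. We must show that $|f(\theta)+\epsilon\ip{\tw}{x^\om}|\le\Lambda+\epsilon$. For $\theta\ge\theta_0$ this follows from $|f|\le\Lambda+\eta$.

Let $\theta<\theta_0$. The lower bound holds because $\ip{\tw}{x^\om}\ge\cos^m\theta-\sin^m\theta\ge0$. For the upper bound, note that $f(0)=\Lambda$ and $f'(0)=0$. Bernstein's inequality for trigonometric polynomials gives $|f'''|\le2m^3$. From Taylor's formula and $f(\theta_0)\le\Lambda+\eta$ we get $f''(0)/2\le\eta/\theta_0^2+m^3\theta_0/3$. Therefore
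\[
f(\theta)\le\Lambda+\theta^2\big(\eta/\theta_0^2+2m^3\theta_0/3\big)=\Lambda+\epsilon\theta^2/3,
\]
which suffices.
\end{proof}

The main ingredient for the converse is an upper bound on the nuclear norm of the noise.

\begin{lemma}\label{lem:nuc}
Let $\tz$ be symmetric with i.i.d.\ entries distributed as $\mathrm{Bernoulli}(q)-q$, where $\sigma^2=q(1-q)\ge n^{\delta-1}$. Then $\tn{\tz}_*\le(1+o(1))\,\sigma^2n^m/\Lambda$ w.h.p.
\end{lemma}
\begin{proof}
We build a tensor of nuclear norm at most one by averaging near-maximizers of $\pm\ip{\tz}{x^\om}$. We then show that, after a slight smoothing, it is close to a multiple of $\tz$.

\emph{Step 1: a Gibbs average.} Let $\Phi$ be the standard normal distribution function. Let $\Omega$ be the set of coordinate permutations of the unit vector proportional to $(\Phi^{-1}(i/(n+1)))_{i\in[n]}$. Then $\log|\Omega|\le n\log n$, and every $x\in\Omega$ satisfies $\sum_ix_i=0$ and $\|x\|_\infty\le M/\sqrt n$, where $M=C\sqrt{\log n}$. We claim that
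\begin{equation}
\E\max_{x\in\Omega}\ip{\pm\tz}{x^\om}\ge(1-o(1))\Lambda .
\label{eq:omega}
\end{equation}

Consider first a Gaussian tensor with variances $\sigma^2m!/\omega_e$. By \eqref{eq:CS}, its expected maximum over the sphere is $(1+o(1))\Lambda$. Its law is rotation invariant, so we may take the maximizer to be uniform on the sphere. The empirical distribution of the coordinates of a uniform unit vector, scaled by $\sqrt n$, tends to $N(0,1)$ in the quadratic Wasserstein distance. Hence the maximizer is within $o(1)$ of $\Omega$ w.h.p., and restricting to $\Omega$ costs $o(\Lambda)$. Lowering the diagonal variances to $\sigma^2$ removes a Gaussian process of variance $O(\sigma^2M^2/n)$ on $\Omega$, which costs $O(\sigma\log n)$. By Lemma \ref{lem:tools}(iii), passing to $\pm\tz$ costs $(\sigma^2n^{2-m/2})^{1/3}(\log n)^C=o(\Lambda)$. This proves \eqref{eq:omega}.

Let $\beta:=\sqrt n\log^2n/\sigma$. Let $\tx^\pm$ be the mean of $x^\om$ under the Gibbs measure on $\Omega$ with weights proportional to $\exp(\pm\beta\ip{\tz}{x^\om})$. Put $\tx:=(\tx^+-\tx^-)/2$, so that $\tn{\tx}_F\le\tn{\tx}_*\le1$. By permutation symmetry, both Gibbs measures average to the uniform measure on $\Omega$, and so $\E\tx=0$. The mean energy under a Gibbs measure is within $\beta^{-1}\log|\Omega|=o(\Lambda)$ of the maximum. Thus
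\begin{equation}
\E\ip{\tz}{\tx}\ge(1-o(1))\Lambda .
\label{eq:corr}
\end{equation}

\emph{Step 2: Fourier coefficients.} The products $\chi_S:=\prod_{f\in S}(\tz_f/\sigma)$, over sets $S$ of free entries, form an orthonormal basis of the functions of $\tz$. Let $\tx^{(j)}:=\sum_{|S|=j}\E[\tx\chi_S]\,\chi_S$. For a smooth function $F$ of one entry,
\[
\E[\tz_fF(\tz_f)]=\sigma^2\int_{-q}^{1-q}F'(z)\,dz=\sigma^2\Big(\E F'(\tz_f)+\int_{-q}^{1-q}F''(z)g(z)\,dz\Big).
\]
Here $g$ is the difference between the tail functions of the uniform law on $[-q,1-q]$ and of $\tz_f$, so $|g|\le1$. Let $|S|=j$ with $1\le j\le\log^3n$. Applying the identity to each $f\in S$ gives
\begin{equation}
\E[\tx^\pm_e\chi_S]=\sigma^j\sum_{D\subseteq S}\int_{[-q,1-q]^D}\E\big[(\partial_S\partial_D\tx^\pm_e)(\tz^{D\to z})\big]\prod_{f\in D}g(z_f)\,dz .
\label{eq:fourier}
\end{equation}
In this formula $\partial_S:=\prod_{f\in S}\partial/\partial\tz_f$, and $\tz^{D\to z}$ is $\tz$ with the entries in $D$ set to $z$.

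Fix $D$ and put $d:=|D|$. Form the list consisting of $e$, the members of $S$, and a second copy of each member of $D$. It has $m(1+j+d)$ vertex slots. Suppose that $\ell$ vertices fill exactly one slot and $v$ vertices fill at least two. We call them \emph{single} and \emph{repeated}.

The derivative in \eqref{eq:fourier} equals $(\pm\beta)^{j+d}$, times at most $2j$ factors $\omega_f$, times the joint Gibbs cumulant of the monomials $x^f$ in the list. By the moment--cumulant formula, it is a combination of Gibbs means of monomials in independent replicas, with total absolute weight at most $\beta^{j+d}(\log n)^{Cj}$. Each of these monomials contains one replica coordinate for each slot.

The law of $\tz^{D\to z}$ is invariant under permutations that fix the repeated vertices, since every vertex of $D$ is repeated. After taking expectations, we may therefore average over all placements of the single vertices at distinct points of the set $V$ of non-repeated vertices. For $y^{(1)},\dots,y^{(\ell)}\in\Omega$, M\"obius inversion over the partitions $\pi$ of $[\ell]$ gives
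\[
\Big|\sum_{\substack{i_1,\dots,i_\ell\in V\\ \text{distinct}}}\prod_{t=1}^\ell y^{(t)}_{i_t}\Big|
\le\sum_\pi\prod_{B\in\pi}(|B|-1)!\,\Big|\sum_{i\in V}\prod_{t\in B}y^{(t)}_i\Big|\le\ell!\,M^\ell .
\]
Indeed, for $|B|=1$ the inner sum is at most $vM/\sqrt n\le M$, because the coordinates sum to zero. For $|B|\ge2$ it is at most $n(M/\sqrt n)^{|B|}\le M^{|B|}$.

There are at least $(n/2)^\ell$ placements. We bound each remaining slot by $M/\sqrt n$. Each monomial then has expected Gibbs mean at most $(\log n)^{Cj}n^{-m(1+j+d)/2-\ell/2}$ in absolute value. Moreover $(\sigma\beta)^2=n\log^4n$ and $\beta^2\le n^{2-\delta}\log^4n$. So the square of the term of \eqref{eq:fourier} indexed by $D$, including the factor $\sigma^j$, is at most
\begin{equation}
(\log n)^{Cj}\,n^{\,j+(2-\delta)d-m(1+j+d)-\ell}.
\label{eq:term}
\end{equation}

\emph{Step 3: counting.} At most $(\log n)^{Cj}n^{\ell+v}$ triples $(e,S,D)$ have given values of $j,d,\ell,v$. Put $\iota:=m(1+j+d)/2-v$, which is a nonnegative multiple of $1/2$. By \eqref{eq:term}, these triples contribute at most $(\log n)^{Cj}n^{1-m-\gamma}$ to $\E\tn{\tx^{(j)}}_F^2$, where
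\[
\gamma:=\Big(\frac m2-1\Big)(j-1)+\Big(\frac m2-2+\delta\Big)d+\iota .
\]
We distinguish three cases.
\begin{itemize}
\item If $m\ge4$, then $\gamma\ge(j-1)+\delta d+\iota$.
\item If $m=3$ and $d\le j-1$, then $\gamma=(j-1-d)/2+\delta d+\iota\ge\delta(j-1)+\iota$.
\item If $m=3$ and $d=j$, then the number of slots is odd. So $\iota\ge1/2$ and $\gamma\ge\delta j$.
\end{itemize}
In every case $\gamma\ge\delta(j-1)$, and therefore
\begin{equation}
\E\tn{\tx^{(j)}}_F^2\le(\log n)^{Cj}\,n^{1-m-\delta(j-1)}\qquad(1\le j\le\log^3n).
\label{eq:level}
\end{equation}

For $j=1$ the same cases give $\gamma\ge\delta$, unless $d=\iota=0$. In that exception every vertex fills exactly two slots, which forces $S=\{e\}$ if $e$ is not diagonal. By symmetry, $c:=\E[\tx_e\tz_e]/\sigma^2$ takes the same value for all non-diagonal $e$. Let $\tz^\circ$ be the non-diagonal part of $\tz$, and let $\te_1$ be the diagonal part of $\tx^{(1)}$. We have shown that
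\[
\tx^{(1)}=c\,\tz^\circ+\te_1+\te_2,\qquad\E\tn{\te_1}_F^2\le n^{1-m}(\log n)^C,\qquad\E\tn{\te_2}_F^2=o(n^{1-m}).
\]
By construction $\E\ip{\tz}{\te_2}=0$. There are $O(n^{m-1})$ diagonal entries, so $|\E\ip{\tz}{\te_1}|\le\sigma(\log n)^C=o(\Lambda)$. Since $\E\ip{\tz}{\tx}=\E\ip{\tz}{\tx^{(1)}}$, inequality \eqref{eq:corr} yields
\[
c\ge(1-o(1))\,\Lambda/(\sigma^2n^m).
\]

\emph{Step 4: smoothing.} Let $\rho:=1-1/\log n$. Resample each entry of $\tz$ independently with probability $1-\rho$, evaluate $\tx$ at the result, and take the expectation given $\tz$. This produces $\sum_j\rho^j\tx^{(j)}$, which thus has nuclear norm at most one. By \eqref{eq:level} and $\rho^{\log^3n}\le e^{-\log^2n}$,
\[
\E\tn{\textstyle\sum_{j\ge2}\rho^j\tx^{(j)}}_F^2=o(n^{1-m}).
\]
By \eqref{eq:fiber}, this sum, $\te_1$ and $\te_2$ all have expected nuclear norm $o(1)$. Hence $\rho c\,\E\tn{\tz^\circ}_*\le1+o(1)$. Also $\E\tn{\tz-\tz^\circ}_*\le C\sigma n^{m-1}=o(\sigma^2n^m/\Lambda)$. This proves the bound in expectation. The nuclear norm is a convex $Cn^{(m-1)/2}$-Lipschitz function of the free entries, so Lemma \ref{lem:tools}(ii) finishes the proof.
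\end{proof}

The last two lemmas concern the normalized degree of a vertex $i$ into a cluster $N_a$, and its extremes:
\[
d_a(i):=k^{1-m}\sum_{f\in N_a^{m-1}}\ta_{i,f},\qquad
\din:=\min_{a,\ i\in N_a}d_a(i),\qquad\dout:=\max_{a,\ i\notin N_a}d_a(i).
\]
From here on, $\sigma$ is as in Theorem \ref{thm:main}. Put $b:=(m-1)!\,k^{1-m}$. Then $\tau=\tau_0+\tau_1+\tau_2$, where
\[
\tau_0:=\Lambda k^{-m/2},\qquad\tau_1:=\sigma\sqrt{2b\log n},\qquad\tau_2:=\sigma\sqrt{2b\log(n-k)}.
\]
We also put $\mu:=\tau k^{m/2}$. This quantity has order $\sigma\sqrt{n+k\log n}$, and $\mu\ge\Lambda\ge n^{\delta/2}$.

\begin{lemma}\label{lem:deg}
Suppose that $p-q\le2\tau$. Then w.h.p.\ $\din\ge p-\tau_1-o(\tau)$ and $\dout\le q+\tau_2+o(\tau)$. If also $q(1-q)\ge n^{\delta-1}$, then w.h.p.\ $\din=p-\tau_1+o(\tau)$ and $\dout=q+\tau_2+o(\tau)$.
\end{lemma}
\begin{proof}
The variable $z_a(i):=d_a(i)-\E d_a(i)$ is a sum of independent centered terms bounded by $b$. Its variance is at most $b(\sigma^2+2\tau)$, since $p(1-p)\le q(1-q)+p-q$. Also $b\log n=o(\tau)$. For $t=O(\log n)$, Lemma \ref{lem:tools}(i) therefore gives $|z_a(i)|\le\sigma\sqrt{2bt}+o(\tau)$ with probability at least $1-2e^{-t}$.

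For $i\in N_a$ take $t=\log n+\log\log n$. For $i\notin N_a$ take $t=\log(n-k)+\log r+\log\log n$. The terms $\log r$ and $\log\log n$ cost only $o(\tau)$, because $k\log(n/k)+k\log\log n=o(n+k\log n)$. Hence w.h.p.
\begin{equation}
|z_a(i)|\le\tau_1+o(\tau)\quad(i\in N_a),\qquad|z_a(i)|\le\tau_2+o(\tau)\quad(i\notin N_a).
\label{eq:twosided}
\end{equation}
This proves the first claim. If $k\le n/\log^2n$, then $\tau_1,\tau_2=o(\tau)$, and \eqref{eq:twosided} proves the second claim too.

Suppose now that $k>n/\log^2n$ and $\sigma^2=q(1-q)$. Then $\tau=o(\sigma^2)$, so $p(1-p)\sim\sigma^2$ and $b\log n=o(\sigma^2)$. Choose $U\subset N_1$ of size $\lceil k/\log n\rceil$. For $i\in U$, keep only the terms of $z_1(i)$ with $f\in(N_1\setminus U)^{m-1}$. The discarded parts have variance $o(b\sigma^2)$, so w.h.p.\ they are all $o(\tau)$. The retained parts are independent, with variance $(1+o(1))b\sigma^2$. Fix a small $\eta>0$. By Lemma \ref{lem:tools}(v), each retained part is below $-(1-\eta)\tau_1$ with probability at least $n^{\eta-1}$. So w.h.p.\ at least one of them is, which gives the claim for $\din$.

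If $n-k>\log n$, the same argument applied to the $n-k$ independent variables $z_1(i)$, $i\notin N_1$, gives the claim for $\dout$. Otherwise $\tau_2=o(\tau)$, and \eqref{eq:twosided} suffices.
\end{proof}

\begin{lemma}\label{lem:nec}
Suppose that problem \eqref{opt} succeeds. Then $\din\ge\dout$. Moreover, let $\tb\ne0$ be symmetric and supported on outer entries, with $0\le\tb\le\ta$. If $0\le\kappa\le k^{-m/2}\tn{\tb}_1/\tn{\tb}_*$, then
\[
\kappa<1\qquad\text{and}\qquad\din\ge\kappa+(1-\kappa)\dout .
\]
\end{lemma}
\begin{proof}
If $\kappa\ge1$, then $(1-t)\tya+t\,rk^m\tb/\tn{\tb}_1$ is feasible for small $t>0$. Its objective value is at least that of $\tya$, because $\ta=1$ on the support of $\tb$. This contradicts uniqueness, so $\kappa<1$.

Since $k<n$, the feasible tensor $(rk^m/n^m)\one^\om$ satisfies all inequality constraints strictly. The Karush--Kuhn--Tucker conditions thus hold at $\tya$. They provide $\lambda\ge0$, $\nu\in\R$ and a symmetric $\tT$ with $\tn{\tT}\le\lambda$ and $\ip{\tT}{\tya}=\lambda rk^{m/2}$, such that
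\[
\tT\le\ta-\nu\ \text{ on inner entries},\qquad\tT\ge\ta-\nu\ \text{ on outer entries}.
\]
The first two properties force $\ip{\tT}{u_a^\om}=\lambda$ for each $a$. As $\|\tT[u_a]\|\le\lambda$, it follows that $\tT[u_a]=\lambda u_a$. Averaging the entrywise inequalities over $\{i\}\times N_a^{m-1}$ gives
\[
\din\ge\nu+\lambda k^{-m/2},\qquad\dout\le\nu .
\]
In particular $\din\ge\dout$. Finally, $(1-\nu)\tn{\tb}_1\le\ip{\tT}{\tb}\le\lambda\tn{\tb}_*$, so $\lambda k^{-m/2}\ge(1-\nu)\kappa$. Hence $\din\ge\kappa+(1-\kappa)\nu\ge\kappa+(1-\kappa)\dout$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We now assemble the lemmas.

\begin{proof}
Let $\tz:=\ta-\E\ta$. Let $\tz^0$ agree with $\tz$ on outer entries, and give it fresh inner entries distributed as $\mathrm{Bernoulli}(q)-q$. Then $\tz^0$ has i.i.d.\ entries. By passing to subsequences, we may treat each range of $k$ below separately.

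\emph{Part (a).} Adding inner hyperedges or deleting outer ones cannot decrease $\ip{\ta}{\tya-\ty}$ for any feasible $\ty$. This is the monotonicity familiar from semirandom models \citep{feige2001}. By a coupling, we may therefore assume that $p-q=(1+\epsilon)\tau$. Then $\tau\le1$, so $k^{m/2}\ge\mu\to\infty$. Put
\[
\lambda:=\Lambda+\epsilon\mu/3,\qquad\nu:=q+\tau_2+\epsilon\tau/3 .
\]
Let $w_a$ be the vector supported on $N_a$ with coordinates $d_a(i)-\nu-\lambda k^{-m/2}$, and let $\bar w_a$ be their average. Note that $p-\nu-\lambda k^{-m/2}=\tau_1+\epsilon\tau/3$. By Lemma \ref{lem:deg}, w.h.p.\ all these coordinates are at least $\epsilon\tau/4$, and $\dout<\nu$. Put $\tu_a:=w_a^\om/\bar w_a^{m-1}$ and define the certificate
\[
\tT_e:=\begin{cases}
\ta_e-\nu-(\tu_a)_e&\text{if all indices of $e$ lie in $N_a$},\\
\ta_e-d_a(i)&\text{if $m-1$ indices of $e$ lie in $N_a$ and the other is $i\notin N_a$},\\
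\ta_e-q&\text{otherwise.}
\end{cases}
\]
The cluster in the second case is unique because $m\ge3$. By construction,
\begin{equation}
\tT<\ta-\nu\ \text{ on inner entries},\qquad\tT>\ta-\nu\ \text{ on outer entries},\qquad\tT[u_a]=\lambda u_a .
\label{eq:cert}
\end{equation}

Suppose that $\tn{\tT}\le\lambda$. Then every feasible $\ty\ne\tya$ satisfies
\[
\ip{\ta}{\tya-\ty}=\ip{\ta-\nu\one^\om}{\tya-\ty}>\ip{\tT}{\tya-\ty}\ge\lambda rk^{m/2}-\lambda\tn{\ty}_*\ge0,
\]
and the problem succeeds. It remains to prove that $\tn{\tT}\le\lambda$ w.h.p.

Write $w_a=\bar w_a\one_{N_a}+\tilde w_a$. Let $\tR_a$ collect the terms of $\tu_a$ of degree at least two in $\tilde w_a$. As before, let $z_a(i)=d_a(i)-\E d_a(i)$, and let $\bar z_a$ be its average over $N_a$. Then $\tz[u_a]=k^{(m-1)/2}z_a$, and $\tilde w_a=z_a-\bar z_a$ on $N_a$. In the three cases that define $\tT$, the entry $(\pq\tz)_e$ equals $\sum_{i\in e}z_a(i)-(m-1)\bar z_a$, $z_a(i)$ and $0$, respectively. Comparing entries gives
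\begin{equation}
\tN:=\tT-\lambda\tw=\tz-\pq\tz-\sum_a\tR_a .
\label{eq:N}
\end{equation}

Let $\zeta$ be the largest spectral norm of the restriction of $\tz$ or $\tz^0$ to a block $N_a^m$. Apply Lemma \ref{lem:spec}(a) in dimension $k$, with $\delta/2$ in place of $\delta$ and the variance bound $\sigma^2+2\tau+k^{\delta/2-1}$. With Lemma \ref{lem:tools}(ii) and a union bound over the blocks, we get w.h.p.
\[
\zeta^2\le C\big(k\sigma^2+k\tau+k^{\delta/2}+\log n\big)=o(\mu^2).
\]
Here we used $k\sigma^2=O(\mu^2/\log n)$, and that the other three terms are $O(\mu)$.

The spectral norm of a symmetric tensor supported on the blocks $N_a^m$ is the largest norm of a block. Hence $\tn{\tz-\tz^0}\le2\zeta=o(\mu)$. Next, $\|\tilde w_a\|\le k^{(1-m)/2}\zeta$ and $\bar w_ak^{m/2}\ge\epsilon\mu/4$, so
\[
\tn{\textstyle\sum_a\tR_a}\le\max_a\sum_{j=2}^m\binom mj\zeta^j\big(\bar w_ak^{m/2}\big)^{1-j}=o(\mu).
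\]
By \eqref{eq:N} and the bound following \eqref{eq:Q}, we obtain w.h.p.
\[
\tn{\Lambda\tw+\tN}\le\tn{\Lambda\tw+\tz^0-\pq\tz^0}+o(\mu)\le\Lambda+o(\mu).
\]
For $k\le n/\sqrt{\log n}$, the last inequality is Lemma \ref{lem:spec}(b). For larger $k$ we have $\Lambda=o(\mu)$, and it follows from Lemma \ref{lem:spec}(a). By \eqref{eq:cert}, $\tN[u_a]=0$ for all $a$. Lemma \ref{lem:exact}, with $\epsilon/3$ in place of $\epsilon$, now gives $\tn{\tT}\le\lambda$.

\emph{Part (b).} By Lemma \ref{lem:deg}, w.h.p.
\begin{equation}
\din-\dout=p-q-\tau_1-\tau_2+o(\tau)\le\tau_0-\epsilon\tau+o(\tau).
\label{eq:gap}
\end{equation}
If $k>n/\sqrt{\log n}$, then $\tau_0=o(\tau)$. So $\din<\dout$, and the problem fails by Lemma \ref{lem:nec}.

Let $k\le n/\sqrt{\log n}$, so that there are $rk^m=o(n^m)$ inner entries. Let $\tb$ be the restriction of $\ta$ to the outer entries. By Chebyshev's inequality, $\tn{\tb}_1=(1+o(1))qn^m$ w.h.p. Moreover
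\[
\tb=\tz^0+q(\one^\om-\tya)-\tz^0|_{\mathrm{inner}} .
\]
The second term has nuclear norm at most $2n^{m/2}$. By \eqref{eq:fiber}, the third has expected nuclear norm at most $n^{(m-1)/2}\sigma\sqrt{rk^m}$. Both are $o(\sigma^2n^m/\Lambda)$. Lemma \ref{lem:nuc} thus gives $\tn{\tb}_*\le(1+o(1))\sigma^2n^m/\Lambda$ w.h.p. So Lemma \ref{lem:nec} applies with $\kappa=(1-o(1))\tau_0/(1-q)$.

If the problem succeeds, then $\kappa<1$ and
\[
\din-\dout\ge\kappa(1-\dout)=(1-o(1))\tau_0-\kappa\big(\tau_2+o(\tau)\big).
\]
If $k\le n/\log^2n$, then $\tau_2=o(\tau)$. Otherwise $\kappa\le\tau/\sigma^2=o(1)$. In both cases $\din-\dout\ge\tau_0-o(\tau)$, which contradicts \eqref{eq:gap}.

\emph{Part (c).} At least half of the entries are outer and $qn^m\to\infty$. So w.h.p.\ the restriction $\tb$ of $\ta$ to the outer entries is nonzero. Since $\tn{\tb}_*\le\tn{\tb}_1$, Lemma \ref{lem:nec} applies with $\kappa=k^{-m/2}$. The averages of $d_1(i)$ over $i\in N_1$ and over $i\notin N_1$ have means $p$ and $q$, and variances $O(pk^{-m})=o(\kappa^2)$. Hence w.h.p.\ $\din\le p+o(\kappa)$ and $\dout\ge q-o(\kappa)$. Success would then imply $p-q\ge(1-q-o(1))\kappa=(1-o(1))k^{-m/2}$, contrary to the assumption.
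\end{proof}

\section{Concluding Remarks}
For every fixed order $m\ge3$ and $q(1-q)\ge n^{-1+\Omega(1)}$, the nuclear norm constrained problem passes from failure to exact partitioning at $p-q=(1+o(1))\tau$. The transition is governed by the ground state energy $E_m$ when $k\ll n/\log n$, by extreme degrees when $k\gg n/\log n$, and by the sum of the two effects in between. By the monotonicity used in the proof, the guarantee also survives an adversary who adds inner hyperedges and deletes outer ones.

Several questions remain. Our analysis keeps $m$ fixed and gives no rate for the failure probability. For $q\le1/n$ we determine the threshold only up to a factor $n^{o(1)}$, and we expect its exact value to depend on the small subhypergraphs that occur. It would also be interesting to know how the threshold moves when further linear constraints, such as prescribed slice sums, are added to problem \eqref{opt}.

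\end{document}
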